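# Scaled PCA: A Counterexample and a Short Proof of a Corrected Consistency Result

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Jiang, Tong, and Zhou (2019) state that the first scaled principal component (s-PCA) of $N$ predictors observed over $T$ periods recovers the target-relevant factor at rate $\min(\sqrt N,\sqrt T)$. We show that this is false under their assumptions: the estimate can be asymptotically orthogonal to that factor. We then give a short proof of a corrected result. Under added regularity conditions on scale and dependence, and given a gap between the two leading eigenvalues, their conclusion holds if and only if the relevant factor is a leading eigenvector of the scaled common component, up to an error of the same order. With the added regularity conditions, their conclusion holds unchanged in the one-factor model. The proof consists of one matrix-norm bound and one two-sided inequality.

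**JEL codes:** C22, C38, C53

**Keywords:** Forecasting, PCA, Factor Models, Consistency, Supervised Learning

## 1 Introduction

Principal component analysis (PCA) is the standard way to compress many predictors into a few factors, and its large-sample behavior is well understood (Bai and Ng, 2002). It makes no use of the variable to be forecasted. Huang, Jiang, Tong, and Zhou (2019, henceforth HJTZ) therefore multiply each predictor by its predictive slope before extracting components. Their main theoretical result, Proposition 2.1, asserts that the first s-PCA factor converges to the latent factor that drives the target, even when the predictors also load on irrelevant factors.

In this paper, we look for a simple proof of that proposition. **No proof at its stated strength exists, because the proposition is false.** We give three Gaussian models that satisfy all of its assumptions. In the first, s-PCA misses the relevant factor entirely. In the second, it is inconsistent although the relevant factor is the strongest one. In the third, there is only one factor and the asserted rate is unattainable.

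What we prove is a corrected statement with the same estimator and rate. It needs additional regularity conditions on scale and dependence, collected in Assumption 2.3. Given these and an eigenvalue gap, Proposition 2.2 provides a necessary and sufficient condition for the conclusion of HJTZ. It also shows that the first $r$ s-PCA factors recover all $r$ latent factors, provided that none of them becomes weak after scaling. The proof does not use normality or restrict the relative growth of $N$ and $T$.

The argument has two steps. First, we bound the distance between the Gram matrix of the scaled data and that of its common component, handling the estimated slopes by a scalar identity. Second, a two-sided inequality turns this bound into both necessity and sufficiency. Nonsingularity of the rotation follows from Pythagoras' theorem.

Our method is closest to Bai and Ng (2020), who give the simplest treatment we know of ordinary PCA. We borrow from them the second-moment calculation for the errors (their Lemma 1), which we reprove, and the least-squares rotation (their $H_{NT,3}$). Their argument expands the eigenvector equation, as does that of HJTZ. It then relies on the limits of the eigenvalues and of the cross moments between estimated and true factors. Ours needs neither the expansion nor these limits. One half of our inequality is the single-vector form of the bound of Davis and Kahan (1970), which Fan, Liao, and Mincheva (2013), among others, combine with Weyl's inequality in factor models.

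Our study is also related to later work on s-PCA. The published successor of HJTZ, Huang, Jiang, Li, Tong, and Zhou (2022), develops a different theory that compares s-PCA and PCA forecasts. Our counterexamples concern only the 2019 statement. Recovery of the whole factor space up to rotation is known from that paper and from Gao and Tsay (2023), who allow weak factors and assume errors independent across series and dates. Part (c) of our proposition is thus not new in kind, and we have not compared it with their proofs line by line. Hounyo and Li (2026) show that s-PCA can be inconsistent when factors are weak. In our two inconsistency examples, all factors are strong.

Section 2 presents the claim, a counterexample, and the corrected result. Section 3 gives positive and negative applications, and Section 4 concludes. The Appendix contains the proofs.

## 2 Methodology

In this section, we restate the claim of HJTZ, refute it in a setting that can be solved by hand, and give its replacement.

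Throughout, $N,T\to\infty$ and $C_{NT}=\min(\sqrt N,\sqrt T)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. The only perturbation result we quote is Weyl's inequality: the $k$-th largest eigenvalues of symmetric matrices $A_1$ and $A_2$ differ by at most $\|A_1-A_2\|_2$.

### 2.1 s-PCA and the Consistency Claim

The target and the predictors follow

$$y_{t+h}=Z_t+e_{t+h},\qquad x_{i,t}=m_iZ_t+j_i'E_t+\varepsilon_{i,t}=\lambda_i'G_t+\varepsilon_{i,t}. \tag{1}$$

Here $Z_t$ is the scalar relevant factor, $E_t$ contains $r-1$ irrelevant factors, $G_t=(Z_t,E_t')'$, and $\lambda_i=(m_i,j_i')'$. Stacking over $t=1,\dots,T$ gives the vectors $y$, $x_i$, and $Z$, the matrix $G=(Z,E)$, and the $T\times N$ panel $X=G\Lambda'+\varepsilon$.

As in the appendix of HJTZ, define

$$\hat\beta_i=\frac{x_i'y}{\|x_i\|^2},\qquad \hat K=\frac1{NT}\sum_{i=1}^N\hat\beta_i^2x_ix_i', \tag{2}$$

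with $\hat\beta_i=0$ if $x_i=0$. Let $\hat\mu_1\ge\hat\mu_2\ge\cdots$ be the eigenvalues of $\hat K$. The s-PCA factor $\hat f$ is an eigenvector for $\hat\mu_1$ with $\|\hat f\|^2=T$. The first $r$ factors form a matrix $\hat F$ of leading eigenvectors with $\hat F'\hat F=TI_r$.

The following two assumptions are those of HJTZ. The constant $c$ does not depend on $i$, $s$, $t$, $N$, or $T$.

**Assumption 2.1.**

(i) *The target and the predictors are jointly normal.*

(ii) *The products $Z_te_{t+h}$, $E_te_{t+h}$, $e_{t+h}\varepsilon_{i,t}$, and $Z_t\varepsilon_{i,t}$ have mean zero.*

**Assumption 2.2.**

(i) *$\Lambda'\Lambda/N\xrightarrow{p}\operatorname{diag}(\sigma_{\lambda,Z},\Sigma_{\lambda,E})>0$, and $\mathbb E\|\lambda_i\|^{2q}\le c$ for some $q\ge4$.*

(ii) *$G'G/T\xrightarrow{p}\Sigma_G>0$, and $\mathbb E\|G_t\|^{2q+\eta}\le c$ for some $q>4$ and $\eta>0$.*

(iii) *Write $N^{-1}\sum_i\varepsilon_{i,s}\varepsilon_{i,t}=\gamma_N(s,t)+\xi_{st}$, where $\gamma_N(s,t)$ is the mean. Then $T^{-1}\sum_{s,t}\gamma_N(s,t)^2\le c$ and $N^2\,\mathbb E\xi_{st}^4\le c$.*

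**Claim 2.1 (Proposition 2.1 of HJTZ).** *Assumptions 2.1 and 2.2 imply that, for some asymptotically nonsingular $H=O_p(1)$,*

$$\frac1{\sqrt T}\|\hat fH^{-1}-Z\|=O_p(C_{NT}^{-1}). \tag{3}$$

No choice of $H$ can bring the left side of (3) below the least-squares error

$$d=\min_{a\in\mathbb R}\frac{\|\hat fa-Z\|}{\sqrt T}.$$

The minimum is attained at $a=\hat f'Z/T$, and Pythagoras' theorem gives

$$d^2+(\hat f'Z/T)^2=\|Z\|^2/T. \tag{4}$$

### 2.2 Analytical Counterexample

Let all $Z_t$, $E_t$, and $e_{t+h}$ be independent standard normal variables, and set

$$x_{i,t}=Z_t+2(-1)^iE_t .$$

Then $\varepsilon=0$, $\Lambda'\Lambda/N\to\operatorname{diag}(1,4)$, and $G'G/T\xrightarrow{p}I_2$, so Assumptions 2.1 and 2.2 hold. All predictors have the same variance.

There are only two distinct slopes, and both converge in probability to $1/5$. Hence $\hat K=G\hat\Omega G'/T$, where

$$\hat\Omega=\frac1N\sum_i\hat\beta_i^2\lambda_i\lambda_i'\xrightarrow{p}\frac1{25}\operatorname{diag}(1,4).$$

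It follows that $\|\hat KZ-Z/25\|=o_p(\sqrt T)$ and $\hat\mu_1\ge E'\hat KE/\|E\|^2\xrightarrow{p}4/25$. Since

$$(\hat\mu_1-1/25)\,\hat f'Z=\hat f'(\hat KZ-Z/25)=o_p(T),$$

we obtain $\hat f'Z/T\xrightarrow{p}0$. By (4), $d\xrightarrow{p}1$. **Claim 2.1 is therefore false.**

The example locates the gap in the original proof. That proof absorbs $m_ij_i'E_t$ into a new error $\varepsilon^*_{i,t}$ and applies Assumption 2.2(iii) to $\varepsilon^*$. The assumption concerns $\varepsilon$, however, and $\varepsilon^*$ still contains a pervasive factor. A slope multiplies the relevant and irrelevant parts of a predictor by the same number.

### 2.3 Asymptotic Consistency of s-PCA

Let $\hat\sigma_i^2=\|x_i\|^2/T$ and $\hat\kappa_i=x_i'y/T$, and let $\sigma_i^2$ and $\kappa_i$ be their expectations given $\Lambda$. We add the following conditions.

**Assumption 2.3.** *The loadings are nonrandom or independent of $(G,e,\varepsilon)$, and:*

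(i) *$\sigma_i^2\ge1/c$ for all $i$, and $\mathbb E\|y\|^2\le cT$;*

(ii) *$\|\mathbb E(\varepsilon'\varepsilon)/T\|_2\le c$;*

(iii) *$N^{-1}\sum_i\big[(\hat\sigma_i^2-\sigma_i^2)^2+(\hat\kappa_i-\kappa_i)^2\big]=O_p(T^{-1})$.*

Part (i) holds when all series have unit second moment. Part (ii) is the usual restriction on cross-sectional correlation in an approximate factor model. Section 3.2 shows that it cannot be dropped. We do not claim that the other parts are minimal.

Part (iii) asks that sample second moments converge at the usual rate, on average over $i$. By Markov's inequality, it holds if, given $\Lambda$, the data are serially independent with uniformly bounded fourth moments. It also holds if they are centered Gaussian series with uniformly square-summable auto- and cross-covariances.

Define the population slopes and the Gram matrix of the scaled common component by

$$\beta_i=\frac{\kappa_i}{\sigma_i^2},\qquad \Omega=\frac1N\sum_{i=1}^N\beta_i^2\lambda_i\lambda_i',\qquad K=\frac1TG\Omega G'. \tag{5}$$

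The matrix $K$ has rank at most $r$. Let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues, and put

$$\Delta=\frac1{\sqrt T}\|KZ-\mu_1Z\|.$$

Thus $\Delta$ measures how far $Z$ is from being a leading eigenvector of $K$. It depends only on the $r\times r$ matrices $\Omega$ and $G'G/T$.

**Proposition 2.2.** *Suppose Assumptions 2.2 and 2.3 hold.*

(a) *We have $\mu_1=O_p(1)$ and*

$$(\mu_1-\mu_2)\,d-O_p(C_{NT}^{-1})\;\le\;\Delta\;\le\;\mu_1d+O_p(C_{NT}^{-1}). \tag{6}$$

(b) *Conclusion (3) implies $\Delta=O_p(C_{NT}^{-1})$. Conversely, if $\Delta=O_p(C_{NT}^{-1})$ and $(\mu_1-\mu_2)^{-1}=O_p(1)$, then (3) holds with $H^{-1}=\hat f'Z/T$, and both $H$ and $H^{-1}$ are $O_p(1)$.*

(c) *If $\mu_r^{-1}=O_p(1)$, then, whatever the value of $\Delta$,*

$$\frac1{\sqrt T}\|\hat FH^{-1}-G\|=O_p(C_{NT}^{-1})$$

*with $H^{-1}=\hat F'G/T$, and both $H$ and $H^{-1}$ are $O_p(1)$.*

The proof is in Appendix A. Part (b) says when one s-PCA factor suffices to recover $Z$. Since $Z$ is the first column of $G$, part (c) recovers it at the same rate from a combination of $r$ factors.

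## 3 Applications

In this section, we first identify models in which (3) holds. We then show that two natural attempts to rescue Claim 2.1 fail.

### 3.1 Positive Results

Partition $\Omega$ into the blocks

$$\omega=\frac1N\sum_i\beta_i^2m_i^2,\qquad \Omega_{EZ}=\frac1N\sum_i\beta_i^2m_ij_i,\qquad \Omega_{EE}=\frac1N\sum_i\beta_i^2j_ij_i'.$$

**Corollary 3.1.** *Suppose Assumptions 2.1(ii), 2.2, and 2.3 hold, and $\mathbb E(Z_tE_t)=0$. Then (3) holds in each of the following cases:*

(i) *$r=1$;*

(ii) *$m_ij_i=0$ for every $i$;*

(iii) *$\|\Omega_{EZ}\|+\|\Omega_{EE}E'Z/T\|=O_p(C_{NT}^{-1})$ and, for some constant $\theta<1$, $\|E\Omega_{EE}E'\|_2\le\theta\,\omega\|Z\|^2$ with probability tending to one.*

The proof is in Appendix B. In case (ii), the irrelevant factors may dominate the raw panel. Scaling removes them because they load only on predictors with no forecasting power. In case (iii), they may survive scaling, but must then be weaker than $Z$ and nearly orthogonal to it.

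### 3.2 Negative Results

In both examples below, all $Z_t$, $E_t$, $W_t$, $e_{t+h}$, and $u_{i,t}$ are independent standard normal variables.

**It is not enough that $Z$ be the strongest factor.** Let

$$x_{i,t}=\begin{cases}4Z_t+E_t+u_{i,t},& i\text{ odd},\\ 2Z_t-2E_t+\sqrt{10}\,u_{i,t},& i\text{ even}.\end{cases}$$

Every predictor has variance 18, $\Lambda'\Lambda/N\to\operatorname{diag}(10,5/2)$, and Assumptions 2.1–2.3 hold. The population slopes are $2/9$ and $1/9$, so

$$\Omega\to\frac1{81}\begin{pmatrix}34&6\\6&4\end{pmatrix}.$$

Because $G'G/T\xrightarrow{p}I_2$, we have $\Delta^2=(34/81-\mu_1)^2+(6/81)^2+o_p(1)$ and $\mu_1\le\operatorname{tr}K=38/81+o_p(1)$. Inequality (6) gives $d\ge3/19-o_p(1)$. Here the raw loadings are orthogonal, and the scaling itself destroys their orthogonality.

**Without Assumption 2.3(ii), the rate fails even for $r=1$.** Let $m_i=1$ and $\varepsilon_{i,t}=u_{i,t}+N^{-1/4}W_t$. Then $\gamma_N(s,t)=(1+N^{-1/2})\mathbf 1_{s=t}$. With $\bar u_t=N^{-1}\sum_iu_{i,t}$,

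$$\xi_{st}=\frac1N\sum_i(u_{i,s}u_{i,t}-\mathbf 1_{s=t})+N^{-1/4}(W_s\bar u_t+W_t\bar u_s)+N^{-1/2}(W_sW_t-\mathbf 1_{s=t}).$$

Each term has $L^4$ norm $O(N^{-1/2})$. Thus Assumptions 2.1 and 2.2 hold, as does all of Assumption 2.3 except part (ii).

Condition on $y$, $u$, and $Z+N^{-1/4}W$. These determine the data, and hence $\hat f$. The conditional distribution of $Z$ is normal with covariance $(2+\sqrt N)^{-1}I_T$. Therefore $(2+\sqrt N)\,Td^2$ is conditionally noncentral chi-squared with $T-1$ degrees of freedom, and so stochastically dominates $\chi^2_{T-1}$. It follows that

$$d\ge(1-o_p(1))\,N^{-1/4},$$

which contradicts (3) when $T\ge N$. The same argument applies to any estimator of $Z$ computed from the data.

## 4 Conclusion

The consistency claim of HJTZ is false as stated, because predictive slopes rescale irrelevant factors without necessarily removing them. Under Assumptions 2.2 and 2.3, the Gram matrix of the scaled predictors lies within $O_p(C_{NT}^{-1})$ of the low-rank matrix $K$. Given an eigenvalue gap, the first s-PCA factor then recovers $Z$ at the claimed rate exactly when $Z$ is, to that accuracy, a leading eigenvector of $K$. If all $r$ factors remain strong after scaling, the first $r$ s-PCA factors recover $Z$ without that condition.

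## Appendix A: Proof of Proposition 2.2

**Step 1. We show that $\delta:=\|\hat K-K\|_2=O_p(C_{NT}^{-1})$.**

The Cauchy–Schwarz inequality and Assumption 2.3(i) give

$$|\hat\beta_i\hat\sigma_i|\le\|y\|/\sqrt T=O_p(1),\qquad|\beta_i\sigma_i|\le\sqrt c,\qquad|\beta_i|\le c. \tag{7}$$

Let $B=\operatorname{diag}(\beta_i)$ and $\hat B=\operatorname{diag}(\hat\beta_i)$. Split the scaled panel into signal, noise, and slope error:

$$S=\frac{G\Lambda'B}{\sqrt{NT}},\qquad R=\frac{\varepsilon B}{\sqrt{NT}},\qquad D=\frac{X(\hat B-B)}{\sqrt{NT}}.$$

Then $K=SS'$ and $\hat K=(S+R+D)(S+R+D)'$. Hence $\mu_1\le\|S\|^2=O_p(1)$ and

$$\delta\le2\|RS'\|+2\|R\|_2^2+2\|S\|\|D\|+2\|D\|^2. \tag{8}$$

*Cross term.* By Assumption 2.3(ii) and (7), $\mathbb E(\|\varepsilon B^2\Lambda\|^2\mid\Lambda)\le c^5T\|\Lambda\|^2$. Therefore

$$\|RS'\|\le\frac{\|\varepsilon B^2\Lambda\|\,\|G\|}{NT}=O_p(N^{-1/2}).$$

*Noise.* By Assumption 2.2(iii),

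$$\mathbb E\Big\|\frac{\varepsilon\varepsilon'}{NT}\Big\|^2=\frac1{T^2}\sum_{s,t}\big(\gamma_N(s,t)^2+\mathbb E\xi_{st}^2\big)\le\frac cT+\frac{\sqrt c}N. \tag{9}$$

Therefore $\|R\|_2^2\le c^2\|\varepsilon\varepsilon'\|/(NT)=O_p(C_{NT}^{-1})$.

*Slope error.* Substituting $\hat\kappa_i=\hat\beta_i\hat\sigma_i^2$ and $\kappa_i=\beta_i\sigma_i^2$ verifies the identity

$$\sigma_i\hat\sigma_i(\hat\beta_i-\beta_i)=(\hat\kappa_i-\kappa_i)-(\hat\beta_i\hat\sigma_i+\beta_i\sigma_i)(\hat\sigma_i-\sigma_i).$$

Divide by $\sigma_i$, and use (7) together with $|\hat\sigma_i-\sigma_i|\le|\hat\sigma_i^2-\sigma_i^2|/\sigma_i$. This gives

$$\hat\sigma_i|\hat\beta_i-\beta_i|\le\sqrt c\,|\hat\kappa_i-\kappa_i|+c\Big(\frac{\|y\|}{\sqrt T}+\sqrt c\Big)|\hat\sigma_i^2-\sigma_i^2|.$$

The coefficients on the right do not depend on $i$. By Assumption 2.3(iii),

$$\|D\|^2=\frac1N\sum_i\hat\sigma_i^2(\hat\beta_i-\beta_i)^2=O_p(T^{-1}).$$

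Inserting the three bounds in (8) proves Step 1.

**Step 2. We deduce (a)–(c).**

(a) The symmetric matrix $\hat\mu_1I-\hat K$ annihilates $\hat f$. On the orthogonal complement of $\hat f$, its eigenvalues lie in $[\hat\mu_1-\hat\mu_2,\hat\mu_1]$. The component of $Z$ in that complement has norm $\sqrt T\,d$, so

$$(\hat\mu_1-\hat\mu_2)\,d\;\le\;\frac{\|(\hat\mu_1I-\hat K)Z\|}{\sqrt T}\;\le\;\hat\mu_1d.$$

Weyl's inequality gives $|\hat\mu_k-\mu_k|\le\delta$, and (4) gives $d\le\|Z\|/\sqrt T$. Removing the hats therefore changes each of the three expressions by at most $2\delta\|Z\|/\sqrt T=O_p(C_{NT}^{-1})$. This proves (6).

(b) If (3) holds, then $d=O_p(C_{NT}^{-1})$, and the right half of (6) gives $\Delta=O_p(C_{NT}^{-1})$. Under the converse hypotheses, the left half gives $d=O_p(C_{NT}^{-1})$, which is (3) with $H^{-1}=\hat f'Z/T$. By (4),

$$H^{-2}=\|Z\|^2/T-d^2\xrightarrow{p}(\Sigma_G)_{11}>0.$$

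So $H$ exists with probability tending to one, and both $H$ and $H^{-1}$ are $O_p(1)$.

(c) Let $Q=I-\hat F\hat F'/T$. Since $\mu_{r+1}=0$, we have $\|QK\|_2\le\hat\mu_{r+1}+\delta\le2\delta$. When $\mu_r>0$, the matrices $K$ and $G$ have the same column space. Then $G=KK^+G$, where the pseudoinverse satisfies $\|K^+\|_2=1/\mu_r$. With $H^{-1}=\hat F'G/T$,

$$\frac{\|\hat FH^{-1}-G\|}{\sqrt T}=\frac{\|QG\|}{\sqrt T}\le\frac{2\delta}{\mu_r}\,\frac{\|G\|}{\sqrt T}=O_p(C_{NT}^{-1}).$$

Finally, $(H^{-1})'H^{-1}=(G'G-G'QG)/T\xrightarrow{p}\Sigma_G>0$, so both $H$ and $H^{-1}$ are $O_p(1)$. ∎

**Remark.** One may instead adopt as hypotheses the properties that the original proof uses. Suppose that Assumption 2.2(ii) holds and that $X\hat B=ZM^{*\prime}+\varepsilon^*$, where:

- $\|M^*\|^2/N$ and its reciprocal are $O_p(1)$;
- $\|\varepsilon^*M^*\|=O_p(\sqrt{NT})$;
- $\varepsilon^*$ satisfies Assumption 2.2(iii).

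Put $K^*=\|M^*\|^2ZZ'/(NT)$. By (9) applied to $\varepsilon^*$,

$$\|\hat K-K^*\|_2\le\frac{2\|\varepsilon^*M^*\|\|Z\|+\|\varepsilon^*\varepsilon^{*\prime}\|}{NT}=O_p(C_{NT}^{-1}).$$

With $K^*$ in place of $K$, we have $\Delta=\mu_2=0$ and $\mu_1^{-1}=O_p(1)$. Step 2 then yields (3) without Assumption 2.3.

## Appendix B: Proof of Corollary 3.1

The orthogonality conditions give $\beta_i=v_Tm_i/\sigma_i^2$, where $v_T=\mathbb E\|Z\|^2/T$. By Fatou's lemma, $\liminf v_T\ge(\Sigma_G)_{11}>0$. Write $\langle\cdot\rangle$ for the average over $i$. The Cauchy–Schwarz inequality, followed by Hölder's inequality applied to $m^2=(m^2/\sigma^2)^{1/3}(\sigma^2)^{1/3}(m^4)^{1/3}$, gives

$$\sqrt\omega\ge\langle\beta m\rangle=v_T\langle m^2/\sigma^2\rangle\ge v_T\frac{\langle m^2\rangle^3}{\langle\sigma^2\rangle\langle m^4\rangle}.$$

By Assumption 2.2, $\langle m^2\rangle\xrightarrow{p}\sigma_{\lambda,Z}>0$, $\langle m^4\rangle=O_p(1)$, and

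$$\langle\sigma^2\rangle\le\frac{2\|\Lambda\|^2\,\mathbb E\|G\|^2}{NT}+\frac2T\sum_t\gamma_N(t,t)=O_p(1).$$

Hence $\nu:=\omega\|Z\|^2/T$ satisfies $\nu^{-1}=O_p(1)$.

In cases (i) and (ii), $K=\omega ZZ'/T$. Thus $\Delta=0$ and $\mu_1-\mu_2=\nu$, and Proposition 2.2(b) applies.

In case (iii), we have in operator norm

$$K=\omega ZZ'/T+E\Omega_{EE}E'/T+O_p(C_{NT}^{-1}).$$

Since $\Omega_{EE}E'Z/T=O_p(C_{NT}^{-1})$, it follows that $\|KZ-\nu Z\|/\|Z\|=O_p(C_{NT}^{-1})$. Some eigenvalue of the symmetric matrix $K$ therefore lies within $O_p(C_{NT}^{-1})$ of $\nu$.

Comparing $K$ with the rank-one matrix $\omega ZZ'/T$ by Weyl's inequality gives $\mu_2\le\theta\nu+O_p(C_{NT}^{-1})$. With probability tending to one, the eigenvalue near $\nu$ must then be $\mu_1$. Consequently $\Delta=O_p(C_{NT}^{-1})$ and $\mu_1-\mu_2\ge(1-\theta)\nu-o_p(1)$, and Proposition 2.2(b) applies again. ∎
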